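# A Log-Concavity Theorem for Exponential Families, with Applications to Dirichlet Quantiles and Tolerance Limits

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** The problems on quantiles treated by Ferguson [7] all depend on one function. Let $P$ be a Dirichlet process on the line with parameter $\alpha$, let $M=\alpha(\mathbb R)$, and let $F_0$ be the distribution function of $\alpha/M$. For $0<q<1$, the $q$th quantile of $P$ has distribution function $H\circ F_0$, where

$$H(u)=\mathscr P\{Y\ge q\},\qquad Y\in\mathscr Be(Mu,\,M(1-u)),\qquad 0\le u\le 1. \tag{1}$$

In particular, the tolerance problem of [7, Section 5(g)] leads, for a constant $0<p<1$, to the minimization of

$$R(u)=pu+q(1-H(u)). \tag{2}$$

Two assertions are made there, the first without proof.

(I) The function $R$ has a unique minimizer $u^*$ in $[0,1]$.

(II) Given a sample, the $u^*$th quantile of the posterior mean distribution function is a Bayes rule.

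To settle these one must know the shape of $h=H'$, which is a derivative with respect to the *parameters* of a beta distribution. This paper determines that shape by means of a general theorem on exponential families, and shows how far (I) and (II) are true.

Section 2 collects some known facts on log-concave distributions. The main theorem is in Section 3. If $X$ has density proportional to $e^{\theta x}f(x)$ with $f$ log-concave, then $\partial\mathscr P_\theta\{X>y\}/\partial\theta$ is log-concave in $\theta$. The hypothesis is exact in the following sense. Among positive functions $f$ with two continuous derivatives, only the log-concave ones have this property on every subinterval.

In Section 4 we conclude that $h$ is log-concave for all $M$ and $q$, and we bound the curvature of $\log h$ on both sides. We also show that the result fails, for small $q$, for every Pitman–Yor process of positive index.

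Section 5 contains the applications. Assertion (I) holds for all $p$ if and only if $q\le q_0(M)$, where $q_0(M)<\frac12$ is the root of an explicit equation. For each larger $q$ it fails at exactly one value of $p$, and there are then exactly two minimizers. Assertion (II) fails more seriously. If $F_0$ is continuous and strictly increasing, then for all sufficiently large samples the tolerance problem has no Bayes rule. If also $p>q$, the excess Bayes risk of the rule in (II) stays bounded away from zero.

The closest earlier results concern distribution functions rather than their derivatives. Log-concavity of $\mathscr P_\theta\{X>y\}$ itself amounts to the known fact that truncation reduces the variance of a log-concave distribution; see Burdett [3]. Das Gupta and Sarkar [5] and Finner and Roters [9] study log-concavity of gamma and beta distribution functions in their parameters. For the density of a first passage time, Ferreira and Simon [8] settle the case of stable subordinators. The derivative considered here is the fiducial or confidence density studied by Veronese and Melilli [16]. Up to scale, (1) is the continuous binomial law of Ilienko [11]. Hjort and Petrone [10] develop moments and limit theory for Dirichlet quantiles, and Dirichlet tolerance intervals of the usual kind are treated in [14]. We know of no earlier proof of the main theorem or of the log-concavity of $h$. Exponential families on a lattice are not considered.

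**2. Log-concave distributions.** The results of this section are known, and proofs are included for convenience. A log-concave density is continuous inside its support and has moments of all orders. Log-concavity is preserved by reflection, by restriction to an interval, by multiplication by $e^{\theta x}$, and by passing to the tail integral.

The first inequality below is in Karlin, Proschan and Barlow [12]. The second comes from the skewness comparison of van Zwet [15].

LEMMA 1. *Let $U\ge0$ have a log-concave density, with mean $m$, variance $v$ and third central moment $k$. Then*

$$v\le m^2\qquad\text{and}\qquad k\le mv+v^2/m.$$

PROOF. For a comparison variable $Z$, put $\Delta(x)=\mathscr P\{U>x\}-\mathscr P\{Z>x\}$, so that $\int jx^{j-1}\Delta(x)\,dx=\mathscr EU^j-\mathscr EZ^j$.

First let $Z$ be exponential with mean $m$. The logarithm of the ratio of the two tails is concave on $[0,\infty)$ and vanishes at $0$. Since $\int\Delta=0$, there is a finite $x_1$ such that $(x-x_1)\Delta(x)\le0$ for all $x$. Integration gives $\mathscr EU^2\le2m^2$.

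Next let $s=v^{1/2}$ and $Z=m-s+sE$, with $E$ standard exponential. Then $\int\Delta=\int x\Delta=0$. We have $\Delta\le0$ to the left of $m-s$, and the logarithm of the ratio of the tails is concave to the right. Hence $\{\Delta>0\}$ is an interval. If it is empty, then $\Delta=0$. Otherwise let its endpoints be $x_1<x_2$. Here $x_2$ is finite, since $x_2=\infty$ would give $\int(x-x_1)\Delta>0$. Thus $(x-x_1)(x-x_2)\Delta(x)\le0$ everywhere. In either case $\mathscr EU^3\le\mathscr EZ^3$, and so $k\le2s^3\le ms^2+s^4/m$. ∎

LEMMA 2. *Let $X$ have a finite third moment, distribution function $G$, and a density that is positive and continuous on $(l,r)$ and zero elsewhere. For $l<y<r$, let $m,v,k$ be the mean, variance and third central moment of $y-X$ given $X<y$, and let $a=G'(y)/G(y)$. Then*

$$\frac{dm}{dy}=1-am,\qquad \frac{dv}{dy}=a(m^2-v),\qquad \frac{dk}{dy}=-a(m^3-3mv+k).$$

*If the density is log-concave, then $v\le\operatorname{Var}X$.*

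PROOF. The derivative of $\mathscr E(X^j\mid X<y)$ is $a\,[y^j-\mathscr E(X^j\mid X<y)]$, and the cases $j=1,2,3$ give the formulas. In the log-concave case $v$ is nondecreasing by Lemma 1, and it tends to $\operatorname{Var}X$ as $y\to r$. ∎

**3. Exponential families.** Let $f$ be positive on an interval $(l,r)$, possibly infinite, and zero elsewhere. Let $\Theta$ be the interior of the set of $\theta$ for which $e^{\theta x}f(x)$ is integrable. For $\theta\in\Theta$, let $X$ have the density $f_\theta$ proportional to this function. We call $f$ the carrier of the family. For $l<y<r$, define

$$g(\theta)=\frac{\partial}{\partial\theta}\mathscr P_\theta\{X>y\}=\operatorname{Cov}_\theta\big(X,I_{(y,\infty)}(X)\big)>0. \tag{1}$$

THEOREM 1. *If $f$ is log-concave, then for every $y\in(l,r)$ the function $g$ is log-concave on $\Theta$.*

PROOF. Fix $\theta$, and regard

$$Q=\frac{\partial^2}{\partial\theta^2}\log g,\qquad \Phi=gQ$$

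as functions of $y$. We shall show that $\Phi$ has no stationary point at which it is positive.

Let $\mu,\sigma^2,\kappa$ be the first three cumulants of $X$, and let $G=\mathscr P_\theta\{X<y\}$. Let $m,v,k,a$ be as in Lemma 2, and let $\bar m,\bar v$ be the mean and variance of $X-y$ given $X>y$. The first three derivatives of $-\log G$ with respect to $\theta$ are

$$A=\mu-y+m,\qquad B=\sigma^2-v,\qquad C=\kappa+k.$$

Thus $g=GA$, and

$$Q=-B+\frac CA-\frac{B^2}{A^2},\qquad \Phi=-G\Big(AB+\frac{B^2}A-C\Big). \tag{2}$$

Put

$$z=B/A,\qquad w=(m^2-v)/m.$$

Both are nonnegative, by Lemmas 1 and 2. By Lemma 2, the derivatives of $A$, $B$ and $C$ with respect to $y$ are $-am$, $-amw$ and $-a(m^3-3mv+k)$. The derivative of $AB+B^2/A-C$ is therefore $-aL$, where

$$L=m(Az-z^2)+mw(A+2z)-(m^3-3mv+k).$$

Since $mw^2=m^3-2mv+v^2/m$, this may be written

$$L=m\big[A(z+w)-(z-w)^2\big]+\big[mv+v^2/m-k\big]. \tag{3}$$

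From (2) we obtain

$$\frac{d\Phi}{dy}=f_\theta(y)(AQ+L). \tag{4}$$

We claim that

$$L\ge0\quad\text{whenever}\quad A\ge\bar m. \tag{5}$$

Let $\delta=m+\bar m$. Conditioning on the side of $y$ on which $X$ falls gives

$$A=(1-G)\delta,\qquad B=(1-G)(\bar v-v)+G(1-G)\delta^2.$$

Hence $z=(\bar v-v)/\delta+\delta-A$, and

$$z-w+A=\bar m+\frac{\bar v+v\bar m/m}{\delta}.$$

By Lemma 1, $\bar v+v\bar m/m\le\bar m^2+m\bar m=\bar m\delta$. So the right side lies between $0$ and $2\bar m$. If $A\ge\bar m$, it follows that $|z-w|\le A$. Since also $|z-w|\le z+w$, the first bracket in (3) is nonnegative. The second is nonnegative by Lemma 1. This proves (5).

Now replace $X,y,\theta$ by $-X,-y,-\theta$. This leaves $g$, $Q$ and $\Phi$ unchanged, exchanges $m$ and $\bar m$, and turns $A$ into $\bar A=G\delta$. Statements (4) and (5) become

$$\frac{d\Phi}{dy}=-f_\theta(y)(\bar AQ+\bar L),\qquad \bar L\ge0\quad\text{whenever}\quad\bar A\ge m. \tag{6}$$

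But $A+\bar A=m+\bar m$, so at every $y$ either $A\ge\bar m$ or $\bar A\ge m$. Suppose that $\Phi(y)>0$, so that $Q>0$. In the first case (4) gives $d\Phi/dy>0$, and in the second case (6) gives $d\Phi/dy<0$. Thus $y$ is not a stationary point.

Finally,

$$\Phi\le\frac{\partial^2g}{\partial\theta^2}=\int_y^r\frac{\partial^3f_\theta(x)}{\partial\theta^3}\,dx.$$

The integrand is $f_\theta$ times a cubic polynomial, and its integral over $(l,r)$ is zero. The right side therefore tends to zero at both ends of $(l,r)$. If the continuously differentiable function $\Phi$ were positive anywhere, it would have a positive interior maximum, which has been excluded. Hence $Q\le0$. ∎

The gamma carriers $f(x)=x^{c-1}$, $x>0$, show that there is no room to spare. For them $g(\theta)$ is proportional to $|\theta|^{c-1}e^{\theta y}$ on $\theta<0$. This is log-linear when $c=1$, and strictly log-convex when $0<c<1$. More generally, there is the following converse.

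THEOREM 2. *Let $f$ be positive and twice continuously differentiable on an open interval $I$. Then $f$ is log-concave if and only if, for every $[c,d]\subset I$ and every $y\in(c,d)$, the function (1) formed from the restriction of $f$ to $(c,d)$ is log-concave.*

PROOF. Necessity is Theorem 1. Conversely, suppose that $(\log f)''(d)=2\gamma>0$ at some $d\in I$, and restrict $f$ to $(c,d)$ for any $c<d$ in $I$. With $\lambda=\theta+(\log f)'(d)$, the density of $d-X$ is proportional to $e^{-\lambda x}\rho(x)$ on $(0,d-c)$. Here $\rho$ is bounded, does not depend on $\theta$, and satisfies $\rho(x)=1+\gamma x^2+o(x^2)$. As $\lambda\to\infty$,

$$I_j=\int_0^{d-c}x^je^{-\lambda x}\rho(x)\,dx=\frac{j!}{\lambda^{j+1}}\Big(1+\frac{(j+1)(j+2)\gamma+o(1)}{\lambda^2}\Big).$$

Thus $I_0I_2-2I_1^2=(4\gamma+o(1))\lambda^{-6}$.

Fix $\theta$ so large that this is positive. Then $v>m^2$ for $y$ near $d$. By Lemma 2, $v$ is strictly decreasing there, so that $v>\sigma^2$. For such $y$ we have $\partial^2\log G/\partial\theta^2=v-\sigma^2>0$. But $G=\int_\theta^\infty g$ would be log-concave in $\theta$ if $g$ were. ∎

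**4. The quantiles of the Dirichlet process.** Let $F$ be the distribution function of the Dirichlet process $P$, and let $t_q=\inf\{x:F(x)\ge q\}$. Then $\mathscr P\{t_q\le x\}=H(F_0(x))$. Thus $h$ is the density of $t_q$ when $\alpha$ is uniform on $[0,1]$. Throughout this section we write

$$t=Mu,\qquad s=M(1-u),\qquad \psi=\Gamma'/\Gamma.$$

If $Y\in\mathscr Be(t,s)$, then $\log(Y/(1-Y))$ has density proportional to $e^{tx}(1+e^x)^{-M}$. The carrier is log-concave, so Theorem 1 shows that $h$ is log-concave. An explicit formula allows us to say more.

PROPOSITION 1. *For $0<u<1$,*

$$h(u)=\frac{\Gamma(M+1)\,q^t(1-q)^s}{\Gamma(t)\Gamma(s)}\sum_{j,k\ge0}\binom{j+k}{j}\frac{q^j(1-q)^k}{(t+j)(s+k)}. \tag{1}$$

PROOF. Let $0<\varepsilon<s/2$, and let $(Y_1,Y_2,Y_3)$ be Dirichlet with parameter $(t,\varepsilon,s-\varepsilon)$. Then $H(u+\varepsilon/M)-H(u)$ is the probability that $Y_1<q\le Y_1+Y_2$. This equals

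$$\frac{\Gamma(M)}{\Gamma(t)\Gamma(\varepsilon)\Gamma(s-\varepsilon)}\int_0^q\!\int_0^{1-q}x^{t-1}y^{s-\varepsilon-1}(1-x-y)^{\varepsilon-1}\,dy\,dx.$$

The integrand is at most $x^{t-1}y^{s/2-1}(1-x-y)^{-1}$. This is integrable, because $1-x-y$ is at least the distance from $(x,y)$ to the corner $(q,1-q)$. Divide by $\varepsilon/M$ and let $\varepsilon\to0$, using $\varepsilon\Gamma(\varepsilon)\to1$. Then integrate $(1-x-y)^{-1}=\sum\binom{j+k}jx^jy^k$ term by term. ∎

THEOREM 3. *For all $M>0$, $0<q<1$ and $0<u<1$,*

$$\psi'(t+1)+\psi'(s+1)\ \le\ -\frac{(\log h)''(u)}{M^2}\ \le\ \psi'(t)+\psi'(s). \tag{2}$$

*The lower bound does not remain valid if $t+1$ and $s+1$ are replaced by $t+c$ and $s+c$ for a constant $0\le c<1$.*

PROOF. Let $S$ be the sum in (1), and let $(J,K)$ take the value $(j,k)$ with probability proportional to the corresponding term. Put $\xi=1/(t+J)$ and $\eta=1/(s+K)$. We differentiate in $t$, with $s=M-t$. This may be done termwise, since the derivatives of each term are locally bounded by constant multiples of the term. We find

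$$\frac{d^2}{dt^2}\log S=\mathscr E\xi^2+\mathscr E\eta^2+\operatorname{Var}(\xi-\eta). \tag{3}$$

The middle member of (2) is $\psi'(t)+\psi'(s)$ minus (3), so the upper bound follows.

Since $0<\xi\le1/t$,

$$\mathscr E\xi^2+\operatorname{Var}\xi\le\frac2t\,\mathscr E\xi-(\mathscr E\xi)^2\le\frac1{t^2},$$

and similarly for $\eta$. The ratio $\binom{j+k+1}j\big/\binom{j+k}j$ increases with $j$, so the conditional law of $J$ given $K=k$ is stochastically increasing in $k$. Thus $\mathscr E(\xi\mid K)$ and $\eta$ are both decreasing functions of $K$, and $\operatorname{Cov}(\xi,\eta)\ge0$. Hence (3) is at most $t^{-2}+s^{-2}$. The identity $\psi'(x)-x^{-2}=\psi'(x+1)$ gives the lower bound.

For the last assertion, fix $t$ and $s\ge1$, and let $q\to0$. For $j\ge1$,

$$\sum_k\binom{j+k}j\frac{q^j(1-q)^k}{k+1}=\frac1j\sum_k\binom{j+k}{k+1}q^j(1-q)^k\le\frac1{j(1-q)}.$$

So the terms of $S$ with $j\ge1$ have a bounded sum. The terms with $j=0$ are individually bounded, and their sum tends to infinity. Therefore $J\to0$ and $K\to\infty$ in probability, and (3) tends to $t^{-2}$. The middle member of (2) tends to $\psi'(t+1)+\psi'(s)$, which is less than $\psi'(t+c)$ when $s$ is large. ∎

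We also need the behavior of $h$ at the endpoints. The formula

$$H(u)=\frac{t\,\Gamma(M)}{\Gamma(t+1)\Gamma(s)}\int_q^1x^{t-1}(1-x)^{s-1}\,dx$$

shows that $H$ is analytic at $u=0$, that $h(0)>0$, and that $h'(0)=2M^2\Lambda(q)$, where

$$\Lambda(q)=\int_q^1\Big[\log\frac x{1-x}+\psi(M)-\psi(1)\Big]\frac{(1-x)^{M-1}}x\,dx. \tag{4}$$

Replacing $q$ by $1-q$ reflects $h$ about $u=\frac12$. Hence $h$ is smooth, positive and strictly log-concave on the closed interval $[0,1]$.

The best known extension of the Dirichlet process is the two-parameter family of Pitman and Yor [13]. For index $0<\nu<1$ and $M>-\nu$, its version with uniform mean may be described as follows. Take a $\nu$-stable subordinator $Z$ on $[0,1]$, weight its law by a constant times $Z(1)^{-M}$, and put $F(u)=Z(u)/Z(1)$. The Dirichlet process is the member of index $\nu=0$.

THEOREM 4. *Let $0<\nu<1$ and $M>-\nu$. For all sufficiently small $q$, the quantile $t_q$ of this process does not have a log-concave density.*

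PROOF. Let $Z_1,Z_2$ be independent copies of $Z(1)$ under the unweighted law. Their moments of real order $b$ are finite exactly when $b<\nu$. Fix $x>0$ and put $u=xq^\nu$. For small $q$, the pair $(Z(u),Z(1))$ is distributed as

$$\big(qx^{1/\nu}Z_1,\ \ qx^{1/\nu}Z_1+(1-u)^{1/\nu}Z_2\big).$$

The event $\{t_q>u\}$ is $\{Z(u)<qZ(1)\}$. The weight is bounded by a constant times $Z_2^{-M}$ if $M\ge0$, and by a constant times $(Z_1+Z_2)^{-M}$ if $M<0$. By dominated convergence, as $q\to0$,

$$\mathscr P\{q^{-\nu}t_q>x\}\to\frac{\mathscr E\big[Z_2^{-M};\ (Z_2/Z_1)^\nu>x\big]}{\mathscr EZ_2^{-M}}.$$

The limit law has an infinite moment of order $1+M/\nu$. But a weak limit of log-concave probability laws is log-concave or degenerate (Borell [2]), and so has moments of all orders. Log-concavity is therefore impossible along any sequence $q\to0$. ∎

Theorem 4 does not decide whether these quantiles are unimodal.

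**5. Applications.** Given a sample $X_1,\dots,X_n$, the posterior is a Dirichlet process with parameter $\alpha+\sum\delta_{X_i}$ ([7], Section 3, Theorem 1). Section 4 applies to it with $M=\alpha(\mathbb R)+n$ and with $F_0$ replaced by

$$\hat F_n(x)=\frac{\alpha((-\infty,x])+\#\{i:X_i\le x\}}M.$$

(a) *Estimation of quantiles.* The rules in [7, Sections 5(d) and 5(h)] use the solution $u(p,q,M)$ of $H(u)=p$. Since $\psi'$ is convex and $\psi'(x)>1/x$, Theorem 3 gives $-(\log h)''\ge4M^2/(M+2)$. By the contraction theorem of Caffarelli [4], if a density on an interval satisfies $-(\log h)''\ge c>0$, then the increasing map carrying the standard normal law onto it has Lipschitz constant at most $c^{-1/2}$. With $z_p$ the standard normal quantile, it follows that for all $M$, all $q$ and $0<p<p'<1$,

$$u(p',q,M)-u(p,q,M)\le(z_{p'}-z_p)\frac{\sqrt{M+2}}{2M}.$$

This bounds the length, on the scale of $u$, of credible intervals for a quantile. For $q=\frac12$, the normal limit of the beta distribution shows that the ratio of the two sides tends to one as $M\to\infty$.

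(b) *Uniqueness of the tolerance level.* In the tolerance problem the statistician chooses a real number $a$ and loses

$$pF(a)+qI_{(a,\infty)}(t_q).$$

With no sample the expected loss is $R(F_0(a))$, where $R$ is given by (2) of Section 1. Put

$$p^*=q\sup_{0<u\le1}H(u)/u.$$

THEOREM 5. *For each $M>0$, the function $\Lambda$ in (4) of Section 4 has exactly one zero $q_0(M)$ in $(0,1)$, and $q_0(M)<\frac12$.*

(i) *If $q\le q_0(M)$, then $R$ has a unique minimizer for every $p$.*

(ii) *If $q>q_0(M)$, then $q\le p^*<1$. For $p<p^*$ the minimizer is unique and positive. For $p>p^*$ the only minimizer is $0$. For $p=p^*$ there are exactly two minimizers, one of which is $0$.*

PROOF. The integrand defining $\Lambda$ changes sign once, from negative to positive. Thus $\Lambda$ increases from $\Lambda(0+)=-\infty$ and then decreases to $\Lambda(1)=0$. It has one zero $q_0$ in $(0,1)$, and $h'(0)$ has the sign of $q-q_0$. When $q=\frac12$, the density $h$ is symmetric and strictly log-concave, so $h'(0)>0$. Hence $q_0<\frac12$.

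If $q\le q_0$, strict log-concavity makes $h$ strictly decreasing. Then $R'=p-qh$ is strictly increasing, which proves (i).

For any $q$, strict log-concavity shows that $\{R'<0\}$ is an interval and that $R'$ has at most two zeros. Consequently

$$R\ \text{ strictly increases, then strictly decreases, then strictly increases}, \tag{1}$$

where some of the three stages may be absent. In particular, $R$ has at most one local minimizer in $(0,1]$.

Let $q>q_0$. Then $H(u)/u$ exceeds its limit $h(0)$ for small positive $u$, so its supremum is attained at some $u_1\in(0,1]$. Taking $u=1$ gives $p^*\ge q$. Markov's inequality, which is strict here, gives $qH(u_1)<u_1$, so $p^*<1$. All three assertions of (ii) now follow from (1) and the identity

$$R(u)-R(0)=u\,[\,p-qH(u)/u\,].\qquad∎$$

Thus (I) fails for some $p$ whenever $q\ge\frac12$, whatever the value of $M$. For an explicit case take $M=1$, where

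$$\Lambda(q)=\frac{\pi^2}6-\frac12(\log q)^2-\sum_{j\ge1}\frac{q^j}{j^2}.$$

This is negative at $q=.1$, so by reflection $h$ is strictly increasing when $q=.9$. With $p=q=.9$, the function $R$ is strictly concave and $R(0)=R(1)$. Both endpoints are minimizers.

(c) *Tolerance limits based on a sample.* The posterior expected loss is $R(\hat F_n(a))$. The difficulty with (II) is that $\hat F_n$ may jump over $u^*$. By the excess Bayes risk of a rule we mean its Bayes risk minus the infimum over all rules.

THEOREM 6. *Let $F_0$ be continuous and strictly increasing on $\mathbb R$, and fix $p,q\in(0,1)$. For all sufficiently large $n$, the function $R$ has a unique minimizer $u^*$, which lies in $(0,1)$. For such $n$, let $x$ be the $u^*$th quantile of $\hat F_n$, and put $u_-=\hat F_n(x-)$ and $u_+=\hat F_n(x)$.*

(i) *If $R(u_+)\le\min\{q,R(u_-)\}$, then $x$ is the unique action minimizing the posterior expected loss. Otherwise no action minimizes it.*

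(ii) *For all sufficiently large $n$ the second case has positive probability, and no Bayes rule exists.*

(iii) *If $p>q$, the excess Bayes risk of the rule $a=x$ has a positive lower limit as $n\to\infty$.*

PROOF. By Chebyshev's inequality, as $M\to\infty$ the increasing function $H(u)$ tends to $0$ for $u<q$ and to $1$ for $u>q$. It follows that $\min R\to pq$ and that every minimizer tends to $q$. Since $pq<q=R(0)$, Theorem 5 shows that the minimizer is unique for large $n$.

By (1), $R$ is strictly increasing on $[u^*,1]$. So $x$ is the unique best action among those with $a\ge x$. For $a<x$, the values $\hat F_n(a)$ lie in the open interval $(0,u_-)$ and approach both of its ends. On this interval (1) gives $R(u)>\min\{R(0),R(u_-)\}$. The infimum over $a<x$ is therefore $\min\{q,R(u_-)\}$, and it is not attained. This proves (i).

For (ii), let $k$ be the integer part of $Mu^*-\alpha(\mathbb R)$, so that $0\le k<n$ for large $n$. Consider the event

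$$X_1,\dots,X_k\le0<X_{k+1}=\dots=X_n.$$

It has positive probability, because the conditional distribution function of $X_{i+1}$ given the earlier observations is $\hat F_i$. On this event, for large $n$, we have $x=X_n$ and

$$0<M(u^*-u_-)\le\alpha(\mathbb R)+1,\qquad u_+\ge n/M.$$

The logit of a $\mathscr Be(t,s)$ variable has variance $\psi'(t)+\psi'(s)$. By (1) of Section 3 and the Cauchy–Schwarz inequality, $h(u)/M\le(\psi'(t)+\psi'(s))^{1/2}$, which tends to zero uniformly for $u$ near $q$. Hence $R(u_-)-R(u^*)\to0$, uniformly on the event. So $R(u_-)\to pq$, while $R(u_+)\ge pn/M\to p$. For large $n$ the second case of (i) therefore holds throughout the event.

The function $R\circ\hat F_n$ is right continuous, so its infimum may be taken over the rationals. Choosing the first rational, in a fixed enumeration, that comes within $\varepsilon$ of the infimum defines a measurable rule. Thus the infimum of the Bayes risks is $\mathscr E\inf_aR(\hat F_n(a))$. A rule attaining it, randomized or not, would have to minimize the posterior expected loss almost surely. This proves (ii).

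For (iii), note that $P(\{X_1\})$ has the $\mathscr Be(1,\alpha(\mathbb R))$ distribution given $X_1$. So with positive probability $P$ has an atom $x_0$ of mass greater than $\max\{q/p,\,1-q\}$. On this event $F(x_0-)<q$ and $F(x_0)>q/p>q$. By the Glivenko–Cantelli theorem, $\hat F_n\to F$ uniformly almost surely, so on this event $x=x_0$ for all large $n$. The posterior expected loss of $x$ then exceeds the infimum by at least $p\hat F_n(x_0)-q$, which tends to $pF(x_0)-q>0$. Fatou's lemma gives (iii). ∎

(d) *The gamma process.* Let $Z_\theta$, $\theta\ge0$, be the standard gamma process, and let $\tau$ be its first passage time over a level $b>0$. Then $\mathscr P\{\tau\le\theta\}=\mathscr P\{\log Z_\theta>\log b\}$, and $\log Z_\theta$ has density proportional to $\exp(\theta x-e^x)$. By Theorem 1, $\tau$ has a log-concave density. For a fixed level, this strengthens the increasing failure rate property found by Abdel-Hameed [1]. It also shows that the quantiles of the random distribution function $1-\exp(-Z_\theta)$, which is neutral to the right in the sense of Doksum [6], have log-concave densities.

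(e) *One-sided tests.* In the setting of Theorem 1, $\mathscr P_\theta\{X>y\}$ is the power function of a uniformly most powerful one-sided test. Since $g$ is unimodal, this function is convex up to some point and concave thereafter, where either part may be absent. When the power runs from $0$ to $1$, $g$ is the confidence density of $\theta$, and this density is log-concave. Convolution preserves log-concavity, so both statements hold for every sample size. They apply, for example, to the mean of a normal distribution with known variance that is observed only within a given interval.
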